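# Space Bounds for Hinge-Loss Online Kernel Selection in Smooth Continuous Kernel Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learners with optimal regret usually store enough parameters to approximate every competing hypothesis. We show that for the hinge loss this is necessary for deterministic learners, but not for randomized ones. We consider inputs in $[0,1]^d$ with $d$ fixed, competitors of bounded norm, data sequences fixed in advance, and predictions that need not come from a candidate hypothesis. For a compact interval of positive Gaussian bandwidths and any $\eta>0$, we obtain $O(\sqrt T)$ expected regret with $O((\ln T)^{2+\eta})$ bits. Deterministic learners need $\Omega((\ln T/\ln\ln T)^d)$ bits when $d\ge2$. We then determine the space complexity of competing with all normalized kernels of smoothness $s>d/2$, for a fixed norm bound of at least two. Regret $T^{\beta+o(1)}$, with $1/2\le\beta<1$, takes $T^{(1-\beta)d/s+o(1)}$ bits deterministically and $T^{(1-\beta)\max\{d/s-1,0\}+o(1)}$ bits with randomization. For $s>d$, polylogarithmic space gives regret $\sqrt T(\ln T)^{O(1)}$, although the competitors have polynomial metric entropy. The upper bounds also have high-probability versions.

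## Introduction

In online kernel selection, a learner sees each example once and competes with the best hypothesis from any of a family of reproducing kernel Hilbert spaces (RKHSs). Regret of order $\sqrt T$ is optimal for the hinge loss. The basic computational question is how much the learner must remember to attain it.

For one kernel or a finite kernel set, this question has mostly been studied through buffers and feature expansions. Li and Liao (2022) proved trade-offs between regret and memory for learners that keep a subset of the examples. Li and Liao (2023) obtained optimal regret with $O((\ln T)^2)$ stored numbers when the eigenvalues of the kernel matrix decay geometrically, and with a polynomial budget otherwise. For a Gaussian kernel, Jézéquel, Gaillard, and Rudi (2019) used $O((\ln T)^d)$ Taylor features. The exponent of the logarithm thus grows with $d$, and for kernels of finite smoothness such approximations have polynomial size.

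For a continuous space of Gaussian kernels, Zhang et al. (2021) placed all candidates in one surrogate hypothesis space. They reported $O(\sqrt T)$ hinge regret in $O((\ln T)^2)$ space for two deterministic algorithms. Their guarantees require extra conditions on the hypothesis values or on the kernel matrices that occur, and their complexity bounds suppress $d$. They also stressed the difference between worst-case and expected regret, and the difficulty of bounding the budget from below. This leaves two questions. Can a dimension-independent power of $\ln T$ be achieved without conditions on the data? Does it matter whether the guarantee is deterministic?

Randomization is known to save memory in prediction with expert advice (Srinivas et al. 2022; Peng and Zhang 2023; Woodruff, Zhang, and Zhou 2023). Peng and Rubinstein (2023) achieve regret $\tilde O(\sqrt{NT})$ for $N$ experts in polylogarithmic space. This does not help directly, because an accurate cover of our competitors has superpolynomial size.

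In this paper, we answer both questions affirmatively, for fixed $d$ and data sequences fixed in advance.

1. For Gaussian kernel selection, $O((\ln T)^{2+\eta})$ bits suffice for $O(\sqrt T)$ expected hinge regret (Theorem 2). For $d\ge2$, every deterministic learner needs $\Omega((\ln T/\ln\ln T)^d)$ bits (Theorem 4).
2. For the space of all normalized kernels of smoothness $s>d/2$, with norm bound at least two, we find the exact exponent of the trade-off between space and regret (Theorems 3–5). For regret $\sqrt T(\ln T)^{O(1)}$, randomized space is polylogarithmic when $s>d$ and at least polynomial when $s<d$. Deterministic space is at least polynomial for every $s$.

The main step is Lemma 3. After a suitably calibrated coarse prediction, every competitor can be replaced, at a cost of $O(\sqrt T)$, by one that stays uniformly close to that prediction. The hinge loss is piecewise linear, so a small correction everywhere is worth as much as a large correction on a small random part of the domain. The learner stores only that part, and repeats the construction inside it.

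## Notations and Preliminaries

Let $[T]=\{1,\dots,T\}$, $\mathcal X=[0,1]^d$, $y_t\in\{-1,1\}$ and $\ell(u,y)=\max\{0,1-yu\}$. For a positive definite matrix $Q$, write $\|w\|_Q^2=w^\top Qw$. For a kernel space $\mathcal K$ and $B\ge1$, the competitors and the regret are

$$\mathcal F(\mathcal K,B)=\bigcup_{\kappa\in\mathcal K}\{f\in\mathcal H_\kappa:\|f\|_{\mathcal H_\kappa}\le B\},\qquad 
\mathrm{Reg}(\mathcal F)=\sum_t\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_t\ell(f(x_t),y_t).$$

The sequence of examples is arbitrary but fixed in advance. The prediction $\hat y_t$ may be any real number, and the learner need not name a kernel. Projection onto $[-1,1]$, denoted by $\mathrm{clip}$, never increases the loss.

A learner *uses $S$ bits* if the state it carries between rounds lies in $\{0,1\}^S$. It knows $t$ and $T$. Our algorithm uses only fresh random coins. Our lower bounds allow unlimited computation within a round, and the randomized one also allows a free persistent random string.

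Asymptotic notation refers to $T\to\infty$, with $d$, $s$, $B$ and the kernel space fixed. In the upper bounds we round $T$ up to a power of $4$ with $T\ge16$, and put $\lambda=\log_2T$.

For a function on $\mathcal X$ with real or Hilbert space values, let $k=\lceil s\rceil-1$. Its norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of its partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. We study two continuous kernel spaces.

**Gaussian kernels.** Let $\mathcal K_\Omega$ consist of the kernels $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ with $\sigma\in\Omega=[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\min}>0$. The spectral density of $\kappa_\sigma$ is at most $(\sigma/\sigma_{\min})^d$ times that of $\kappa_{\sigma_{\min}}$. This gives the standard inclusion

$$\mathcal F(\mathcal K_\Omega,B)\subseteq\mathcal F\big(\{\kappa_{\sigma_{\min}}\},\,B(\sigma_{\max}/\sigma_{\min})^{d/2}\big).\tag{1}$$

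**All kernels of smoothness $s$.** Let $\mathcal K^s$ consist of all kernels whose feature map $x\mapsto\kappa(\cdot,x)$ has $C^s$ norm at most $1$. Then

$$\mathcal F(\mathcal K^s,B)=\{f:\|f\|_{C^s}\le B\}.\tag{2}$$

One inclusion follows from the reproducing property. For the other, take $\kappa(x,x')=f(x)f(x')/B^2$.

**Admissible losses.** A convex function $\ell:\mathbb R\to\mathbb R$ is *admissible* if it is affine on each of $(-\infty,-1]$, $[-1,0]$, $[0,1]$ and $[1,\infty)$, with slopes $\alpha_0\le\alpha_1\le\alpha_2\le\alpha_3$ in $\{-1,0,1\}$ and $\alpha_0\le0\le\alpha_3$. The hinge loss is admissible for either label, and clipping never increases an admissible loss.

For $z\in\{-1,0,1\}$, let $\ell^z(\xi)=\ell(z+\xi)-\ell(z)$ on $[-1,1]$, extended with slope $-1$ on the left and $+1$ on the right. Then $\ell^z$ is admissible, and

$$\ell^z(\theta\xi)=\theta\,\ell^z(\xi)\qquad(0\le\theta\le1,\ |\xi|\le1).\tag{3}$$

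## Online Kernel Selection by Amplified Corrections

In this section, we define a multiscale surrogate hypothesis space and an algorithm for it, called OKS-AC.

### Multiscale Surrogate Hypothesis Space

Let $\mathcal P_0=\{\mathcal X_0\},\mathcal P_1,\dots,\mathcal P_L$ be nested finite partitions of a domain $\mathcal X_0$. Each cell of $\mathcal P_i$ splits into at most $N_i$ cells of $\mathcal P_{i+1}$, and $\mathcal C_i(x)$ denotes the cell of $\mathcal P_i$ containing $x$. Fix maps $\phi_i:\mathcal X_0\to\mathbb R^{D_i}$ with $\|\phi_i(x)\|\le1$, and radii $b_0\ge1$ and $b_1,\dots,b_L\ge0$. The *surrogate hypothesis space* $\widehat{\mathcal H}$ consists of the functions

$$f(x)=\sum_{i=0}^L\langle w_{i,\mathcal C_i(x)},\phi_i(x)\rangle,\qquad\|w_{i,\mathcal C}\|\le b_i\ \text{ for all }i\text{ and }\mathcal C\in\mathcal P_i.$$

Let $f_{>i}$ be the sum of the terms with index greater than $i$, so that $|f_{>i}|\le\rho_i:=\sum_{j>i}b_j$. Put

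$$\Psi_i(x)=(1,\phi_0(x),1,\phi_1(x),\dots,1,\phi_i(x)),\qquad D=\sum_{i=0}^L(D_i+1).$$

The algorithm takes a number $\tau_0>0$ and positive integers $m_0,\dots,m_{L-1}$. Its other parameters are

$$U=b_0+2,\qquad K=3D\lambda,\qquad M_i=12\lambda KN_i,\qquad p_i=\frac{m_i}{320\lambda M_i},$$

$$A_i=\frac{56\lambda}{p_i},\qquad a_i=\frac1{144U^2KA_i^2},\qquad\Lambda_i=\prod_{j<i}A_j,\qquad\tau_{i+1}=\frac{\tau_i}{32m_i}.$$

Here $m_i$ limits the number of children of a node at depth $i$, and $A_i$ is the factor by which the analysis amplifies corrections.

**Assumption 1.** *We have $\tau_L\ge1$. For every $i<L$, we have $m_i^2\le M_i$ and $\max\{\Lambda_i\rho_i,1/T\}\le a_i$.*

This assumption concerns only the parameters. We verify it in each application.

### The Algorithm

OKS-AC maintains a tree of nodes. A node of depth $i$ has a cell $\mathcal C\in\mathcal P_i$ and a positive definite matrix $Q$. It receives a subsequence of the rounds. Each of these has an admissible loss $\ell_t$ and an input $x_t\in\mathcal C$ satisfying

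$$\|\psi_t\|_{Q^{-1}}^2\le3,\qquad\text{where }\psi_t=\Psi_i(x_t).\tag{4}$$

The root has $Q=I$ and receives the hinge losses.

**Groups.** A node assigns each round to a group $k\in[6]$. Group $k$ has anchor $\bar z_k=\lceil k/2\rceil-2\in\{-1,0,1\}$ and side $\varsigma_k=(-1)^k$. The node also chooses an index $\mu\in\{k-1,k\}$. Once the slopes of $\ell_t$ are revealed, it sets

$$(g_t,\omega_t)=\begin{cases}(\alpha_r,\ 0)&\text{if }\mu=2r,\\[2pt] \big(\frac{\alpha_r+\alpha_{r+1}}2,\ \frac{\alpha_{r+1}-\alpha_r}2\big)&\text{if }\mu=2r+1.\end{cases}$$

Thus $|g_t|\le1$ and $0\le\omega_t\le1$. We call $\omega_t$ the *weight* of the round. Both $g_t\pm\omega_t$ are subgradients at $\bar z_k$, and $g_t+\varsigma_k\omega_t$ is the slope on side $\varsigma_k$ of $\bar z_k$. Hence, for every real $v$,

$$\ell_t(\bar z_k+v)-\ell_t(\bar z_k)\ge g_tv+\omega_t|v|,\quad\text{with equality if }\varsigma_kv\in[0,1].\tag{5}$$

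**Layers.** Each group has layers $j=0,\dots,\lambda$. Layer $j$ of group $k$ stores a vector $G_{kj}$, initially zero, and a matrix $V_{kj}$. We keep $V_{k0}=3Q$ fixed. For $j\ge1$, the matrix $V_{kj}$ starts at $Q/T$, and the layer also stores a pending matrix and a pending weight, both initially zero. For $i<L$, define

$$W_j=2^jU\tau_i/a_i,\qquad h_j=W_j/(4K)\ge1.$$

**Types and runs.** At depth $i<L$, the *type* of a round is $c=(k,j,e,\mathcal C')$. It records the group, the layer, the number $e$ of earlier changes to $V_{kj}$, and the cell $\mathcal C'=\mathcal C_{i+1}(x_t)$. Lemma 1 shows that $e<K$, so there are at most $M_i$ types.

Consider the pairs $(c,I)$ in which $c$ is a type and $I\subseteq[T]$ is a dyadic interval starting no earlier than the node's first round. Each pair is *marked* independently with probability $p_i$. Its mark is drawn when $I$ starts, whether or not the node receives that round. Pairs with the same starting time are examined in a fixed order. A marked pair opens a *run* unless $m_i$ runs are already open or a run of type $c$ is open.

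A run stores a number $\theta$, initially $0$. At its first round of type $c$, it creates a fresh child of depth $i+1$, with cell $\mathcal C'$ and matrix $\operatorname{diag}(V_{kj},I_{D_{i+1}+1})$. The run and all its descendants are deleted when its interval ends.

> **OKS-AC: a node of depth $i$ receives $x_t$.**
>
> 1. **Selection.** For each $k\in[6]$, let $j_k$ be the largest $j$ with $\|\psi_t\|_{V_{kj}^{-1}}\le1$. At depth $L$, take $j_k=0$. Let $\Delta_k=G_{kj_k}^\top Q^{-1}\psi_t$.
>    - If $\Delta_1\ge0$, choose $(k,\mu)=(1,0)$.
>    - Otherwise, if $\Delta_6\le0$, choose $(k,\mu)=(6,6)$.
>    - Otherwise, take the first $\mu$ with $\Delta_\mu<0\le\Delta_{\mu+1}$, and draw $k\in\{\mu,\mu+1\}$ so that $\mathbb E\Delta_k=0$.
>
>    The round has group $k$, layer $j=j_k$ and anchor $z_t=\bar z_k$.
> 2. **Prediction.** If a run of this round's type is open, pass $x_t$ to its child, receive $\xi_t\in[-1,1]$, and output $\mathrm{clip}(z_t+\theta\xi_t)$. Otherwise output $z_t$.
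> 3. **Weight updating.** Receive $\ell_t$ and add $g_t\psi_t$ to $G_{kj}$. If a child was used, give it the loss $\ell_t^{z_t}$, put $\gamma_t=-\ell_t^{z_t}(\xi_t)$, and replace $\theta$ by the projection of $\theta+\gamma_t/\tau_{i+1}$ onto $[0,1]$.
> 4. **Matrix maintenance** (if $i<L$). For every $j'>j$, add $\omega_t\psi_t\psi_t^\top$ and $\omega_t$ to the pending matrix and pending weight of $(k,j')$. If that weight is now at least $h_{j'}$, add the pending matrix divided by $h_{j'}$ to $V_{kj'}$, and reset both pending quantities.

By (4), layer $0$ always passes the test in Step 1. The same test gives (4) for the child, since the new block $(1,\phi_{i+1})$ has squared norm at most $2$. A node's groups, layers and types do not depend on its marks or on its children.

**Remark 1.** Several ingredients are standard. Step 1 adapts defensive forecasting (Vovk, Takemura, and Shafer 2005) and randomized calibration (Foster and Vohra 1998). Gopalan et al. (2023) use calibration to certify loss minimization. The matrix test is related to approximate linear dependence (Engel, Mannor, and Meir 2004), and we analyze it by determinant doubling (Abbasi-Yadkori, Pál, and Szepesvári 2011). The expansion follows chaining (Gaillard and Gerchinovitz 2015). Amplifying a sampled correction resembles randomized multilevel estimation (Rhee and Glynn 2015), and dyadic restarts are common in adaptive online learning (Daniely, Gonen, and Shalev-Shwartz 2015).

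## Regret and Space Analyses

In this section, we bound the regret in the surrogate space and apply the bound to the two kernel spaces. We then prove lower bounds and compare the results with earlier work.

### Regret Bound in the Surrogate Hypothesis Space

Suppose that Assumption 1 holds. Fix a node of depth $i$ and a sequence of $n\le T$ rounds for it. We drop the subscript $i$ from $a,A,m,M,p,\tau$, and write $\tau'=\tau_{i+1}$. A *valid competitor* for the node is a function

$$u(x)=\langle w,\Psi_i(x)\rangle+\Lambda_if_{>i}(x),\qquad\|w\|_Q\le b_0,\quad f\in\widehat{\mathcal H}.$$

Every $f\in\widehat{\mathcal H}$ is valid for the root. Let $\mathbf e$ be the coordinate vector of the last constant entry of $\Psi_i$. By construction, $\|\mathbf e\|_Q=1$.

**Lemma 1.** *Let $i<L$. Each $V_{kj}$ changes fewer than $K$ times. The rounds of group $k$ with layer at most $j$ have total weight at most $W_j$.*

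*Proof.* Every round contributing to the pending matrix of $(k,j)$ failed the test for the current $V=V_{kj}$. The matrix $Z$ that is eventually added therefore satisfies $\operatorname{tr}(V^{-1}Z)\ge1$. Hence

$$\det(V+Z)\ge(1+\operatorname{tr}(V^{-1}Z))\det V\ge2\det V.$$

By (4), $\psi_t\psi_t^\top\preceq3Q$, so $V\preceq4TQ$ at all times. After $e$ changes, $2^e\le(4T^2)^D<T^{3D}$, which gives $e<K$.

For $j<\lambda$, every round of group $k$ with layer at most $j$ enters a batch of $(k,j+1)$. There are at most $K$ batches, including the pending one. Each has weight at most $h_{j+1}+1\le2h_{j+1}$, and $2Kh_{j+1}=W_j$. For $j=\lambda$, use $W_\lambda\ge T$. ∎

**Lemma 2.** *Let $Y=\sum_{k,j}\|G_{kj}\|_{Q^{-1}}^2$ after the last round. Then $\mathbb EY\le3n$.*

*Proof.* One round increases the sum by at most $2g_t\Delta_k+3$. In the first two cases of Step 1, $g_t\Delta_k\le0$ because $\alpha_0\le0\le\alpha_3$. In the third case, $g_t$ does not depend on the draw of $k$, so $g_t\Delta_k$ has conditional mean zero. ∎

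The next lemma moves the competitor close to the anchors. In each layer, either the competitor is already close, or the slack in (5) pays for removing its coarse part. The algorithm does not need to know which case occurs.

**Lemma 3.** *Let $i<L$. For every outcome of the selection coins and every valid competitor $u$, there are numbers $v_t$ with $|v_t|\le1/A$ such that:*

*(a) for each type $c$, some valid competitor $u_c$ for a child of that type satisfies $u_c(x_t)=Av_t$ on all rounds of type $c$;*

*(b) $\displaystyle\sum_t\big[\ell_t(z_t+v_t)-\ell_t(u(x_t))\big]\le30U\tau+\frac{UY}{2\tau}$.*

*Proof.* Work within one group $k$, with anchor $z$ and side $\varsigma$. Define

$$w'=w-(z+\varsigma a)\mathbf e,\qquad q_t=\langle w',\psi_t\rangle,\qquad\delta_t=\varsigma a+\Lambda_if_{>i}(x_t).$$

Then $u(x_t)=z+q_t+\delta_t$, $\|w'\|_Q\le U$ and $|q_t|\le\sqrt3\,U$. By Assumption 1, $\varsigma\delta_t\in[0,2a]$.

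Let $X_j$ be the sum of $\omega_t|q_t|$ over the rounds of this group with layer at most $j$. Let $j^*$ be the largest $j$ with $X_j\ge5aW_j$, or $0$ if there is none. Set

$$v_t=\begin{cases}\delta_t&\text{in layers }j\le j^*,\\ q_t+\delta_t&\text{in layers }j>j^*.\end{cases}$$

*Proof of (b).* Layers above $j^*$ contribute zero. In the other layers, apply (5) with equality at $\delta_t$ and as an inequality at $q_t+\delta_t$. This gives

$$\ell_t(z+\delta_t)-\ell_t(u(x_t))\le-g_tq_t+\omega_t(|\delta_t|-|q_t+\delta_t|)\le-g_tq_t+\omega_t(4a-|q_t|).$$

By Lemma 1, the sum over these rounds is at most

$$U\sum_{j\le j^*}\|G_{kj}\|_{Q^{-1}}+4aW_{j^*}-X_{j^*}.$$

Apply $x\le2^{j-1}\tau+x^2/(2^{j+1}\tau)$ to the $j$th norm. Since $aW_j=2^jU\tau$, the sum is at most

$$5aW_{j^*}-X_{j^*}+\frac U{2\tau}\sum_j\|G_{kj}\|_{Q^{-1}}^2.$$

By the choice of $j^*$, the first two terms total at most $5aW_0=5U\tau$. Summing over the six groups proves (b).

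*Size of $v_t$.* Let $j>j^*$, and let $V$ be any value taken by $V_{kj}$. This matrix is built from rounds of lower layers, and $X_j<5aW_j$. Therefore

$$\|w'\|_V^2\le\frac{U^2}T+\frac{\sqrt3\,UX_j}{h_j}\le U^2a+20\sqrt3\,UKa\le36U^2Ka=\frac1{4A^2}.\tag{6}$$

The test in Step 1 now gives $|q_t|\le1/(2A)$ in layer $j$. Since $2a\le1/(2A)$, we have $|v_t|\le1/A$ in every layer.

*Proof of (a).* For $c=(k,j,e,\mathcal C')$, use the same $f$ and the weight vector

$$w_c=A\big(\mathbf 1[j>j^*]\,w',\ \varsigma a,\ \Lambda_iw_{i+1,\mathcal C'}\big).$$

On rounds of type $c$, we have $\langle w_c,\Psi_{i+1}(x_t)\rangle+\Lambda_{i+1}f_{>i+1}(x_t)=Av_t$. By (6) and $\Lambda_ib_{i+1}\le a$, the norm of $w_c$ in the child's matrix is at most $A(1/(2A)+2a)\le1\le b_0$. ∎

**Theorem 1.** *Under Assumption 1, on every fixed sequence of $n\le T$ examples with inputs in $\mathcal X_0$, OKS-AC satisfies*

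$$\mathrm{Reg}(\widehat{\mathcal H})\le48U(\tau_0+n/\tau_0)$$

*in expectation, and also with probability at least $1/2$.*

*Proof.* We show by downward induction on $i$ that a node of depth $i$ has regret at most $48U(\tau+n/\tau)$, in both senses, against any fixed valid competitor. At the root, we apply this to a best $f\in\widehat{\mathcal H}$, which exists by compactness.

At depth $L$, the output is $z_t$ and $u(x_t)-z_t=\langle w-z_t\mathbf e,\psi_t\rangle$. By (5), the regret is at most

$$U\sum_k\|G_{k0}\|_{Q^{-1}}\le U\big(3\tau+Y/(2\tau)\big).$$

Lemma 2 and Markov's inequality finish this case.

Now let $i<L$, and condition on the node's selection coins. This fixes the sequence that each pair $(c,I)$ would give to its child. Take $v_t$ and $u_c$ from Lemma 3, and put

$$\Gamma=\sum_t[\ell_t(z_t)-\ell_t(z_t+v_t)].$$

We show that the runs recover almost all of this gain.

*Gain of a run.* By (3), the loss on a round handled by a run is at most $\ell_t(z_t)-\theta_t\gamma_t$, where $\theta_t$ is the current value of $\theta$ and $|\gamma_t|\le1$. Suppose a run handles $n'$ rounds. The standard bound for projected gradient steps, against the fixed choices $\theta=0$ and $\theta=1$, gives

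$$Z_{\rm run}:=\sum_t\theta_t\gamma_t+\frac{n'}{2\tau'}\ge\max\Big\{0,\ \sum_t\gamma_t-\frac{\tau'}2\Big\}.\tag{7}$$

Let $Z$ be the sum of $Z_{\rm run}$ over all runs, and let $n_{\rm run}$ be the total number of rounds they handle. By Lemma 3(b), the node's regret is at most

$$30U\tau+\frac{UY}{2\tau}+\Gamma-Z+\frac{n_{\rm run}}{2\tau'}.\tag{8}$$

*Good pairs.* Put $\zeta=48U\tau'$ and

$$\nu_t=-\ell_t^{z_t}(Av_t)-48U/\tau'.$$

Then $\nu_t\le1$, and (3) gives $\sum_t\nu_t=A\Gamma-48Un/\tau'$.

Split the rounds of each type into consecutive pieces, ending a piece as soon as its sum of $\nu_t$ reaches $6\lambda\zeta$. Every completed piece, and the remainder, has sum at most $7\lambda\zeta$. The time interval spanned by a completed piece is a disjoint union of at most $2\lambda$ dyadic intervals. On one of these, say $I$, the rounds of that type $c$ have sum at least $3\zeta$.

Choose one such pair $(c,I)$ for each completed piece, and call it *good*. The good pairs are distinct, and their number $\Pi$ satisfies

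$$\Pi\ge\frac{A\Gamma-48Un/\tau'}{7\lambda\zeta}-M.$$

Since $pA=56\lambda$ and $pM\le m$, it follows that

$$\frac{\zeta p\Pi}8\ge\Gamma-\frac{48Un}{A\tau'}-m\zeta.\tag{9}$$

*Opening good pairs.* For the analysis, give every pair independent coins for its potential child. Call the pair *successful* if that child would meet its regret bound against $u_c$. By induction, this has probability at least $1/2$. If a successful good pair opens a run, then $\sum\gamma_t\ge\sum\nu_t-\zeta\ge2\zeta$ on that run. By (7), it has $Z_{\rm run}\ge\zeta$.

Let $\Pi_1$ count the marked successful good pairs, and let $\Pi_2$ count the marked good pairs that do not open. Then $Z\ge\max\{0,\zeta(\Pi_1-\Pi_2)\}$. The variable $\Pi_1$ is a sum of independent indicators, with mean at least $p\Pi/2$.

A marked pair fails to open only if its starting time is covered by another marked pair of the same type, or by at least $m$ other marked pairs. Each time lies in at most $2\lambda$ dyadic intervals. By a union bound and Markov's inequality, the conditional probability of failing to open is at most

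$$2\lambda p+2\lambda Mp/m\le4\lambda Mp/m=1/80.$$

Hence $\mathbb E\Pi_2\le p\Pi/80$.

Suppose $p\Pi\ge80$. Chebyshev's inequality gives $\Pi_1\ge p\Pi/4$ with probability at least $0.9$. Markov's inequality gives $\Pi_2\le p\Pi/8$ with probability at least $0.9$. If instead $p\Pi<80$, we use $Z\ge0$. In both cases, $Z\ge\zeta p\Pi/8-10\zeta$ with probability at least $0.8$. The bounds on the two means give the same inequality in expectation. By (9), in both senses,

$$\Gamma-Z\le\frac{48Un}{A\tau'}+11m\zeta.\tag{10}$$

*Summation.* Remove the conditioning. We have $\mathbb EY\le3n$ and $\mathbb En_{\rm run}\le2\lambda pn=mn/(160M)$. Thus (10), $Y\le30n$ and $n_{\rm run}\le mn/(16M)$ all hold in expectation, and they hold simultaneously with probability at least $0.6$.

Substitute these bounds into (8), using $\tau'=\tau/(32m)$, $A=17920\lambda^2M/m$ and $m^2\le M$. The regret is at most

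$$30U\tau+\frac{15Un}\tau+\frac{Un}\tau+16.5\,U\tau+\frac n\tau\le48U\Big(\tau+\frac n\tau\Big).\qquad∎$$

**Lemma 4.** *Suppose that $b_0$ is an integer, that $\tau_0$ and the $m_i$ are powers of two, and that $b_0,\tau_0,M_i\le T^{O(1)}$. Suppose also that all feature coordinates are multiples of $T^{-2}$. Then the exact state of OKS-AC occupies*

$$O\Big((L+1)\,m_0\cdots m_{L-1}\,\big[(L+1)\lambda^2D^2+2^L\lambda\big]\Big)\ \text{bits}.$$

*Proof.* The root and the open runs number at most $(L+1)m_0\cdots m_{L-1}$. Each node stores $O(\lambda D^2)$ entries.

Entries of the vectors and pending quantities have $O(\lambda)$ bits. For $j\ge1$, the matrix $V_{kj}$ equals $Q/T$ plus a matrix of such entries divided by $h_j$, and $h_j$ is a rational of $O(\lambda)$ bits. So the length of matrix entries grows by $O(\lambda)$ per level. The type and interval of a run take $O(\lambda)$ bits.

Outputs at depth $L$ are integers. If a child's outputs are multiples of $2^{-b}$, then $\theta$ is a multiple of $2^{-b}/\tau'$, and the parent's outputs are multiples of $2^{-2b}/\tau'$. Hence each $\theta$ has $O(2^L\lambda)$ bits. ∎

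### Regret Bounds of Online Kernel Selection

We first embed smooth functions in a surrogate space. For $r$ a power of $1/2$, let $P_rf$ equal, on each dyadic cube of side $r$, the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center of the cube. If $\|f\|_{C^s}=O(1)$, then $\|f-P_rf\|_\infty=O(r^s)$.

Choose dyadic sides $r_0>r_1>\dots>r_L$. For $i\ge1$, let $\mathcal P_i$ consist of the cubes of side $r_i$. Let $\phi_i$ list the monomials of degree less than $s$ in $(x-\text{center})/r_i$, divided by a constant so that $\|\phi_i\|\le1$.

On each cube of $\mathcal P_i$, the difference $P_{r_i}f-P_{r_{i-1}}f$ is a polynomial bounded by $O(r_{i-1}^s)$. By equivalence of norms on polynomials of fixed degree, we may take $b_i=O(r_{i-1}^s)$. Hence $\rho_i=O(r_i^s)$. If $P_{r_0}f=\langle w_0,\phi_0\rangle$ on $\mathcal X_0$ with $\|w_0\|\le b_0$, then $P_{r_L}f\in\widehat{\mathcal H}$.

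In all applications below, $b_0=O(1)$ and $D\le\lambda$ for large $T$. We truncate feature coordinates toward zero to multiples of $T^{-2}$. Replacing $f$ by its surrogate then changes the cumulative loss by $O(Tr_L^s+1)$.

Put $\Theta=\lambda^6$. For large $T$,

$$A_i\le\Theta N_i/m_i,\qquad144U^2K\le\Theta,\qquad\rho_i\le\Theta r_i^s.$$

We will always have $r_i^s\ge1/T$ for $i<L$. The condition on $a_i$ in Assumption 1 therefore follows from

$$\Theta^2\Lambda_iA_i^2r_i^s\le1\qquad(i<L).\tag{11}$$

**Theorem 2.** *Let $\hat\kappa$ be a kernel on $\mathcal X$ with $\hat\kappa(x,x)\le1$, whose feature map has finite $C^s$ norm for some $s\ge100d$. Let $\mathcal F\subseteq\mathcal F(\{\hat\kappa\},\hat B)$ with $\hat B\ge1$. For all sufficiently large $T$, OKS-AC achieves*

$$\mathbb E\,\mathrm{Reg}(\mathcal F)\le1000\hat B\sqrt T$$

*on every fixed sequence, using $O((\ln T)^{2+100d/s})$ bits. In particular, for every fixed $d$ and $\eta>0$, it achieves $\mathbb E\,\mathrm{Reg}(\mathcal F(\mathcal K_\Omega,B))=O(\sqrt T)$ using $O((\ln T)^{2+\eta})$ bits.*

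*Proof.* Take $\mathcal X_0=\mathcal X$, $m_i=1$ and $\tau_0=\sqrt T$. Let $r_0$ be the largest power of $1/2$ not exceeding $\lambda^{-48/s}$, and let $r_{i+1}=r_i^2$. Let $L$ be the first index with $r_L^s\le1/T$. Then $2^L=O(\lambda)$, so $\tau_L\ge1$ for large $T$.

Apply $P_{r_0}$ to the feature map $\Phi(x)=\hat\kappa(\cdot,x)$. The resulting map has norm at most $1+O(r_0^s)\le2$ and takes values in a subspace of dimension $O(r_0^{-d})$. It also satisfies $P_{r_0}f(x)=\langle f,P_{r_0}\Phi(x)\rangle$. Let $\phi_0$ be the coordinates of $P_{r_0}\Phi/2$ in an orthonormal basis of that subspace, and take $b_0=\lceil2\hat B\rceil$. Then $D=O(\lambda^{48d/s})$, which is at most $\lambda$ for large $T$.

We have $\prod_{j<i}N_j\le r_i^{-d}$ and $N_i\le r_i^{-2d}$. The left side of (11) is therefore at most

$$\Theta^{i+4}r_i^{s-5d}\le\Theta^{i+4}r_i^{s/2}\le\Theta^{i+4-4\cdot2^i}\le1.$$

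Theorem 1 gives regret at most $96(2\hat B+3)\sqrt T+O(1)$. The stated constant also covers the rounding of $T$. Lemma 4 gives $O(\lambda^{2+96d/s}(\ln\lambda)^2)$ bits.

For Gaussian kernels, use (1) and choose $s$ large. This is possible because the Gaussian feature map is infinitely differentiable. ∎

**Remark 2.** In Theorem 2 the tree is a single path. Each node needs $O(\lambda D^3)$ arithmetic operations per round. A node with no open run can find its first marked pair with one geometric random variable. For Gaussian kernels, a round therefore takes $O((\ln T)^{1+\eta})$ unit-cost arithmetic operations and random draws, once $s$ is chosen large enough.

**Theorem 3.** *Let $\mathcal F=\mathcal F(\mathcal K^s,B)$. The following guarantees hold on every fixed sequence.*

*(a) If $s>d$, a randomized learner has expected regret $\sqrt T(\ln T)^{O(1)}$ and uses $(\ln T)^{O(1)}$ bits.*

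*(b) If $d/2<s\le d$ and $1/2\le\beta<1$, a randomized learner has expected regret $O(T^\beta)+T^{1/2+o(1)}$ and uses $T^{(1-\beta)(d/s-1)+o(1)}$ bits.*

*Proof.* Run a separate instance of OKS-AC on each of the $R=r_0^{-d}$ cubes of side $r_0$. Use the scaled monomials as $\phi_0$, with an integer $b_0=O(1)$. Let $\tau_0$ be a power of two within a factor $2$ of $\sqrt{T/R}$. Once Assumption 1 is verified, summing Theorem 1 over the cubes gives

$$\mathbb E\,\mathrm{Reg}(\mathcal F)=O\big(\sqrt{RT}+Tr_L^s\big).\tag{12}$$

(a) Put $\chi=(s-d)/(4d)$, $m_i=1$ and $r_i=2^{-k_i}$, where

$$k_0=\lceil C\ln\lambda\rceil,\qquad k_{i+1}=k_i+\lfloor\chi k_i\rfloor.$$

Let $L$ be the first index with $r_L^s\le1/T$. For large $T$, we have $k_i\ge k_0(1+\chi/2)^i$. Hence $L$ and $D$ are $O(\ln\lambda)$, $R=\lambda^{O(1)}$, and $\tau_L\ge1$.

We also have $N_i\le r_i^{-(s-d)/4}$ and $\Lambda_i\le\Theta^ir_i^{-d}$. So the left side of (11) is at most $\Theta^{i+4}r_i^{(s-d)/2}$. Since $k_i\ge k_0(1+i\chi/2)$, this is at most $1$ for all $i$ if the constant $C$ is large enough. Now apply (12) and Lemma 4.

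(b) Put $\varepsilon=T^{\beta-1}$, $q=2^{\lceil\sqrt\lambda\rceil}$ and $r_i=q^{-(i+3)}$. Let $L$ be the first index with $r_L^s\le\varepsilon$. Then $L$ and $D$ are $O(\sqrt\lambda)$, $N_i=q^d$, and $R=T^{o(1)}$.

Let every $m_i$ equal $m$, the least power of two that is at least $\Theta q^{d-s}$. Since $s>d/2$, we have $m^2\le q^d\le M_i$ for large $T$. Moreover $A_i\le q^s$, so the left side of (11) is at most $\Theta^2q^{-s}\le1$.

Minimality of $L$ gives $q^{sL}\le1/\varepsilon$. Therefore

$$(32m)^L\le(64\Theta)^Lq^{(d-s)L}\le T^{(1-\beta)(d/s-1)+o(1)}.$$

Since $(1-\beta)(d/s-1)<1/2$ and $\tau_0=T^{1/2-o(1)}$, we have $\tau_L\ge1$. The same estimate, Lemma 4 and (12) give the claimed space and regret. ∎

**Remark 3 (high probability).** Run $J=\lceil\log_2(R/\delta)\rceil$ independent copies of each instance, with $R=1$ in Theorem 2. With probability at least $1-\delta$, every instance has a copy that meets the bound of Theorem 1. Combine the copies by exponential weights with rate $1/\tau_0$. On $n$ rounds this adds regret at most $\tau_0\ln J+n/(2\tau_0)$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Thus Theorems 2 and 3 hold with probability $1-\delta$, with space multiplied by $O(J)$ and regret by $O(1+\ln J)$.

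**Remark 4.** Translation-invariant kernels whose spectral measures have uniformly bounded mass and $2s$-th moment lie in a constant multiple of $\mathcal K^s$. So Theorem 3(a) covers Matérn kernels whose order ranges over a compact subset of $(d,\infty)$ and whose bandwidth ranges over $\Omega$. The eigenvalues of these kernels decay only polynomially.

### Lower Bounds on Space

Say that $\mathcal F$ *$\gamma$-shatters* points $x^1,\dots,x^n$ if, for every $Z\in\{-1,1\}^n$, some $f\in\mathcal F$ has $f(x^i)=\gamma Z_i$ for all $i$.

**Lemma 5.** *Suppose that $\mathcal F$ $\gamma$-shatters $n\le T$ points, where $0<\gamma\le1$. If $S\ln2+\ln(5/\gamma)\le n/8$, then every deterministic learner using $S$ bits has regret at least $\gamma T/8$ on some sequence.*

*Proof.* We may assume that predictions lie in $[-1,1]$. Use $\lfloor T/n\rfloor$ epochs, each presenting $x^1,\dots,x^n$ in order.

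Fix the state at the start of an epoch. The learner's loss on labels $y\in\{-1,1\}^n$ is $n-H(y)$, where $H(y)=\sum_iy_i\hat y_i$. For uniform $y$, we have $\mathbb EH=0$ and $H\ge-n$. Hence $\Pr(H\le\gamma n/4)\ge\gamma/5$. Among these label vectors, some set $\mathcal A$ of measure at least $2^{-S}\gamma/5\ge e^{-n/8}$ leads to a single final state. Continue from that state. This defines one set for each epoch, and the labels of different epochs can be chosen from their sets independently.

Let $Z$ be uniform, and let $\operatorname{dist}$ denote Hamming distance. The bounded differences inequality gives

$$e^{-n/8}\le\Pr(\operatorname{dist}(Z,\mathcal A)=0)\le\exp\big(-2(\mathbb E\operatorname{dist}(Z,\mathcal A))^2/n\big).$$

Thus $\mathbb E\operatorname{dist}(Z,\mathcal A)\le n/4$, and $\mathbb E\max_{y\in\mathcal A}\langle y,Z\rangle\ge n/2$.

Fix a $Z$ for which the average of these maxima over the epochs is at least $n/2$, and use the maximizing labels. The competitor for $Z$ has loss $n-\gamma\langle y,Z\rangle$ in an epoch. The average regret per epoch is therefore at least $\gamma n/4$.

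The epochs cover at least $T/2$ rounds. In each remaining round, present $x^1$ with a label on which the learner does no better than this competitor. ∎

We also use a standard bump construction. Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$. Let $x^1,\dots,x^n$ be the centers of the $n=k^d$ cubes of side $1/k$. For a small constant $c_0>0$,

$$\Big\|\sum_ic_i\,\varphi(k(\cdot-x^i))\Big\|_{C^s}\le1\qquad\text{whenever all }|c_i|\le\gamma:=c_0k^{-s}.\tag{13}$$

**Theorem 4.** *Let $1/2\le\beta<1$. A deterministic learner with regret $O(T^\beta)$ on all sequences needs:*

*(a) $\Omega(T^{(1-\beta)d/s})$ bits for $\mathcal F(\mathcal K^s,B)$, if $s>d/2$;*

*(b) $\Omega((\ln T/\ln\ln T)^d)$ bits for $\mathcal F(\mathcal K_\Omega,B)$, if $d\ge2$, even when $\Omega$ is a single bandwidth.*

*Proof.* (a) In (13), take $k=\lfloor cT^{(1-\beta)/s}\rfloor$, with $c$ small enough that $\gamma T/8$ exceeds the regret bound. For large $T$, we have $n\le T$ and $\ln(5/\gamma)=o(n)$. By (2) and Lemma 5, $S=\Omega(n)$.

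(b) Fix $\sigma\in\Omega$. Expanding the exponential gives $\kappa_\sigma(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$, where

$$e_\alpha(x)=\frac{e^{-\|x\|^2/2\sigma^2}x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}}.$$

In particular, each $e_\alpha$ has RKHS norm at most $1$.

Use the grid $\{1/k,\dots,1\}^d$. Given signs $Z_i$, let $P$ be the tensor Lagrange interpolant of the values $Z_ie^{\|x^i\|^2/2\sigma^2}$. The absolute coefficients of each univariate Lagrange polynomial sum to at most $(2k)^k$, and $P$ has degree less than $k$ in each variable. Thus $f=\gamma e^{-\|x\|^2/2\sigma^2}P$ takes the values $\gamma Z_i$ and has norm at most $\gamma e^{O(k\ln k)}$.

Take $\gamma=CT^{\beta-1}$, with $C$ large enough that $\gamma T/8$ exceeds the regret bound. Take $k=\lfloor c\ln T/\ln\ln T\rfloor$, with $c$ small enough that the norm is at most $1$. Since $d\ge2$, we have $\ln(5/\gamma)=o(k^d)$. Lemma 5 gives $S=\Omega(k^d)$. ∎

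**Remark 5.** Part (a) is tight up to a factor $O(\ln T)$, by ordinary chaining. Take $r_i=2^{-i}$ until $r_L^s\le T^{\beta-1}$. Give each cube its own block of coordinates, and scale the features of level $i$ by $r_i^{(s-d/2)/2}$. The squared norms of the features and of the competitor's weights are both $O(\sum_ir_i^{s-d/2})=O(1)$. Gradient descent on the truncated features then has regret $O(T^\beta)$ and stores $O(r_L^{-d})$ numbers of $O(\ln T)$ bits.

**Theorem 5.** *Let $s<d$ and $B\ge2$. Every randomized learner using $S\ge1$ bits has expected regret $\Omega(TS^{-s/(d-s)})$ against $\mathcal F(\mathcal K^s,B)$ on some fixed sequence. In particular, expected regret $O(T^\beta)$ requires $\Omega(T^{(1-\beta)(d/s-1)})$ bits.*

*Proof.* Use the points of (13). Let $Z_1,\dots,Z_n$ be independent Bernoulli variables with mean $1/4$. In each round, draw $i$ uniformly and present $x^i$ with label $1-2Z_i$. The competitor

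$$f=1-\gamma\sum_iZ_i\,\varphi(k(\cdot-x^i))$$

has $C^s$ norm at most $2$ and expected loss $1/2-\gamma/4$ per round.

Let $\Xi$ consist of the learner's random string and its state at the start of a round. Put $\pi_i=\Pr(Z_i=1\mid\Xi)$. The string is independent of $Z$, and the coordinates of $Z$ are independent. Pinsker's inequality therefore gives

$$\sum_i\mathbb E\big[2(\pi_i-1/4)^2\big]\le\sum_iI(Z_i;\Xi)\le I(Z;\Xi)\le S\ln2.$$

The new index $i$ is independent of $(Z,\Xi)$. Given $\Xi$ and $i$, the learner's expected loss is at least

$$2\min\{\pi_i,1-\pi_i\}=2\pi_i-2\max\{0,2\pi_i-1\}\ge2\pi_i-4(\pi_i-1/4)^2.$$

The last step uses $2(\pi-1/4)^2-(2\pi-1)=2(\pi-3/4)^2\ge0$.

The learner's expected loss is thus at least $1/2-2S/n$, and its expected regret per round is at least $\gamma/4-2S/n$. Choose the least $k$ with $\gamma n=c_0k^{d-s}\ge16S$. The expected regret is then at least $\gamma T/8=\Omega(TS^{-s/(d-s)})$. By averaging, some fixed sequence attains this bound. ∎

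### Comparisons with Existing Theoretical Results

Table 1 collects the guarantees for the hinge loss in fixed dimension.

| Approach | Kernel space | Regret | Space |
|---|---|---|---|
| Li and Liao (2023) | One kernel, geometric eigenvalue decay | $O(\sqrt T)$ | $O((\ln T)^2)$ numbers |
| Zhang et al. (2021), as reported | Gaussian, with extra conditions | $O(\sqrt T)$ | $O((\ln T)^2)$ numbers |
| Gradient descent on Taylor features | Gaussian | $O(\sqrt T)$ | $O((\ln T)^d)$ numbers |
| Any deterministic learner (Theorem 4) | Gaussian, $d\ge2$ | $O(\sqrt T)$ | $\Omega((\ln T/\ln\ln T)^d)$ bits |
| **OKS-AC (Theorem 2)** | Gaussian | $O(\sqrt T)$ | $O((\ln T)^{2+\eta})$ bits |
| Optimal deterministic (Theorem 4, Remark 5) | $\mathcal K^s$, $s>d/2$ | $T^{\beta+o(1)}$ | $T^{(1-\beta)d/s+o(1)}$ bits |
| **OKS-AC (Theorem 3)** | $\mathcal K^s$, $s>d$ | $\sqrt T(\ln T)^{O(1)}$ | $(\ln T)^{O(1)}$ bits |
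| **Optimal randomized (Theorems 3 and 5)** | $\mathcal K^s$, $d/2<s\le d$, $B\ge2$ | $T^{\beta+o(1)}$ | $T^{(1-\beta)(d/s-1)+o(1)}$ bits |

*Table 1: Regret and space, with $1/2\le\beta<1$. Randomized guarantees are in expectation on sequences fixed in advance.*

Three conclusions follow.

(a) For Gaussian kernels with $d\ge4$, no deterministic learner storing $O((\ln T)^2)$ numbers of $O(\ln T)$ bits has regret $O(\sqrt T)$ on all sequences. At this precision, the guarantee of Zhang et al. (2021) therefore cannot be made unconditional for deterministic learners. Randomization attains it with less space.

(b) The metric entropy of the ball (2) at accuracy $\varepsilon$ is of order $\varepsilon^{-d/s}$. Deterministic learners need that many bits for average regret $\varepsilon=T^{\beta-1}$. For $d/2<s\le d$, randomization saves a factor $1/\varepsilon$, up to $T^{o(1)}$.

(c) For $s>d$, randomization reduces the space from polynomial to polylogarithmic in $T$.

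## Conclusion

We determined the space exponent of hinge-loss online kernel selection over all normalized kernels of smoothness $s>d/2$ in fixed dimension, for both deterministic and randomized learners. For Gaussian kernels, randomization gives optimal regret with a power of $\ln T$ that does not grow with the dimension, and deterministic learners cannot achieve this.

The results are asymptotic. The constants in the space bounds and the required horizon are large and depend on the dimension and the kernels, so we make no claim about practical performance. The upper bounds use the piecewise linearity of the loss and a data sequence that does not react to the learner's coins. We leave open whether polylogarithmic space suffices at $s=d$, and whether $O(\ln T)$ bits suffice for Gaussian kernels.
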